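# A Cube-Root Error Term for the Minimum Overlap Problem via a Dual Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations and AI-driven searches have been used to bound the constant $C_{6.5}$ in Erdős's minimum overlap problem. Both treat a continuous model, which was known to describe Erdős's integer quantity $M(n)$ up to an error $o(n)$. We prove
$$C_{6.5}\,n\;\le\; M(n)\;\le\; C_{6.5}\,n+O(n^{1/3}\log n),$$
with an ineffective implied constant. This error is smaller, by a power of $n$, than the $\sqrt n$ fluctuations of independent random rounding. A hand-checkable dual certificate, combined with Haugland's upper bound on $C_{6.5}$, shows that every continuous minimizer has slack at small shifts. We then round with van der Corput patterns in different prime bases, which confines the large errors to those shifts. We also show that branching on $K$ Fourier modes, with at most $K^{2K}$ semidefinite programs, determines $C_{6.5}$ to within $O(1/K)$. We do not improve the numerical bounds on $C_{6.5}$.

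## 1 Introduction

The minimum overlap problem has become a standard test for AI-assisted mathematics. Erdős (1955) asked how to split $2n$ consecutive integers into two halves $A,B$ so that no difference $b-a$ occurs too often. Write $M(n)$ for the least possible maximum multiplicity. Search agents have produced the recent upper bounds on $C_{6.5}=\lim M(n)/n$ (Georgiev et al., 2025; Yuksekgonul et al., 2026; Bianchi et al., 2026). For lower bounds, Kim and Pilanci (2026) used a pair of agents to strengthen the convex program of White (2023).

All of this work replaces the partition by a density $f$ with values in $[0,1]$, and the lower bounds relax the problem for $f$ once more to make it convex. We ask how much these two steps lose. For the first, the only published estimate we know is $M(n)=C_{6.5}n+o(n)$, which follows from a theorem of Swinnerton-Dyer (Haugland, 1996).

The natural guess for the loss is about $\sqrt n$. Good known densities take values far from $0$ and $1$ (Haugland, 2016), and rounding them by independent coin flips perturbs the overlap at a typical shift by order $\sqrt n$. To do better, one must control a linear number of quadratic expressions at once. One must also do so for a minimizer that has not been identified and has no known regularity.

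We show that the loss is $O(n^{1/3}\log n)$ (Theorem 4.1). Convex duality enters as a tool for proving structure. We give a certificate showing that a density whose overlap is largest at shift zero has score above $0.384$, which is worse than known constructions. Every minimizer therefore has slack near shift zero (Theorem 3.2). This slack lets us replace coin flips by periodic patterns. Nearby patterns interact strongly, but only at small shifts. Distant patterns are given coprime periods, so their interaction nearly cancels (Theorem 3.3).

For the second step, we show that a slight sharpening of the two Toeplitz constraints of Kim and Pilanci converges to $C_{6.5}$ under branching (Proposition 4.3).

Several ingredients are classical. Cancellation between digit-reversal sequences in coprime bases is due to Halton (1960). Random starting points for such sequences appear in Wang and Hickernell (2000), and our variance calculation follows the digit-by-digit decomposition of Owen (1997). Averaging the overlap against a weight goes back to Moser (1959) and White (2023). Proposition 4.3 is a standard kernel argument, in the spirit of Laurent and Slot (2023). To our knowledge, the slack theorem, its use for rounding, and the resulting error term are new.

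## 2 Preliminaries

### 2.1 The Minimum Overlap Problem

**The integer problem.** Let $X=\{0,\dots,2n-1\}$. For summable $F,G:\mathbb Z\to[0,1]$ put
$$r_{F,G}(k)=\sum_j F(j)G(j+k).$$
We identify sets with their indicators and extend functions on $X$ by zero. Then
$$M(n)=\min_{A\sqcup B=X,\ |A|=n}\ \max_k\, r_{A,B}(k).$$
We often use the estimate
$$|r_{F,G}(k)-r_{F',G'}(k)|\le\|F-F'\|_1+\|G-G'\|_1 \tag{1}$$
and its analogue for integrals.

**The continuous problem.** Let $I=[-1,1]$. A measurable $f:\mathbb R\to[0,1]$ is *admissible* if it vanishes outside $I$ and $\int f=1$. With $g=1_I-f$, define
$$M_f(t)=\int f(x)g(x+t)\,dx,\qquad \Omega(f)=\max_t M_f(t),\qquad C_{6.5}=\inf_f\Omega(f).$$
The function $M_f$ is continuous and vanishes for $|t|\ge2$. The subscript $6.5$ is the problem number in Georgiev et al. (2025).

Kim and Pilanci (2026) report $0.37912\le C_{6.5}<0.38088$. The only numerical result we use is older. Haugland (1996) gives an admissible step function with score $0.382002\ldots$, so
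$$C_{6.5}<0.3821. \tag{2}$$

### 2.2 Relaxation and Rounding

The following facts are standard.

**Lemma 2.1.** *We have $M(n)\ge C_{6.5}n$ for every $n$, and the infimum defining $C_{6.5}$ is attained.*

*Proof.* Given a balanced partition, let $f$ be the indicator of $\bigcup_{j\in A}[-1+j/n,\,-1+(j+1)/n)$. Then $M_f(k/n)=r_{A,B}(k)/n$, and $M_f$ is linear between these points. This proves the first claim.

Let a minimizing sequence $f_i$ converge weakly in $L^2(I)$ to $f$, which is admissible. Then $f_i\otimes g_i\to f\otimes g$ weakly in $L^2(I^2)$. Hence $\int\psi M_f=\lim\int\psi M_{f_i}\le C_{6.5}$ for every continuous probability density $\psi$. By continuity, $M_f\le C_{6.5}$ everywhere. ∎

For rounding we use two concentration inequalities (Boucheron et al., 2013).

- **Bernstein.** Let $Y$ be a sum of independent centered variables bounded in absolute value by $b$, with $\operatorname{Var}Y\le\sigma^2$. Then $\mathbb P(|Y|\ge x)\le2\exp\big(-x^2/(2\sigma^2+2bx/3)\big)$.
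- **McDiarmid.** Let $Y$ be a function of $N$ independent variables, each of which can change $Y$ by at most $b$. Then $\mathbb P(Y-\mathbb EY\ge x)\le\exp\big(-2x^2/(Nb^2)\big)$.

## 3 Method

### 3.1 Problem Formulation

We first pass from an arbitrary admissible $f$ to a fractional partition that is constant on intervals of integers. We call these intervals *windows*.

**Lemma 3.1 (Discretization).** *Let $f$ be admissible and let $1\le L\le n$ be an integer. One can cut $X$ into $\lfloor 2n/L\rfloor$ windows with lengths in $[L,2L]$ and find $F:X\to[0,1]$, constant on each window, such that with $G=1_X-F$,*
$$\sum_jF(j)=n+O(L),\qquad r_{F,G}(k)\le n\,\Omega(f)+O(L)\quad\text{for all }k.$$
*If also $M_f\le\beta$ on $[-2\tau,2\tau]$ for some $\tau>0$, then $r_{F,G}(k)\le\beta n+O_\tau(L)$ for $|k|\le\tau n$.*

The proof is in Appendix A. Taking $L=1$ and rounding each entry independently gives, by McDiarmid's inequality, the baseline
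$$M(n)\le C_{6.5}n+O(\sqrt{n\log n}).$$
Under independent rounding, the overlap at a shift $k\neq0$ has variance at least $\sum_jF(j)G(j)F(j+k)G(j+k)$. This has order $n$ whenever a positive proportion of the pairs have both values bounded away from $0$ and $1$.

### 3.2 A Dual Certificate for Slack

The next inequality links the score to the overlap at shift zero.

**Theorem 3.2 (Slack at the origin).** *Every admissible $f$ satisfies*
$$\Omega(f)\;\ge\;\frac{53}{192}+\frac{9}{32}\,M_f(0). \tag{3}$$
*Consequently, every minimizer satisfies $M_f(0)<C_{6.5}-0.005$.*

Inequality (3) is equivalent to
$$\Omega(f)-M_f(0)\ge\frac{23}{9}\Big(\frac{53}{138}-\Omega(f)\Big),\qquad \frac{53}{138}=0.384057\ldots,$$
so the second assertion follows from (2).

To prove (3), we average $\max\{M_f(t),M_f(-t)\}$ over $0\le t\le2/3$. The resulting quadratic form can be diagonalized explicitly, because $I$ consists of three intervals of length $2/3$. Appendix B gives the calculation.

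### 3.3 Rounding in Different Prime Bases

For a prime $p$ and a residue $z=\sum_{m<d}z_mp^m$ modulo $p^d$, with digits $0\le z_m<p$, the van der Corput map is
$$\psi_p(z)=\sum_{m<d}z_m\,p^{-m-1}.$$

> **Algorithm 1. Rounding a fractional partition.**
>
> **Input:** $\tau,\eta\in(0,1]$, windows covering $X$, and $F$ constant on each window.
>
> Set $d=\lceil\log_2n\rceil$. Fix distinct primes $p_0,\dots,p_{\lfloor4/\tau\rfloor}\ge1+16/\eta$, depending only on $\tau,\eta$. For each window $W$, independently:
>
> 1. Let $p=p_i$, where $i=\lfloor2\min W/(\tau n)\rfloor$.
> 2. Let $a$ be the value of $F$ on $W$, rounded down to a multiple of $p^{-d}$.
> 3. Draw $u\in\{1,\dots,p-1\}$ and $v\in\mathbb Z/p^d\mathbb Z$ uniformly and independently.
> 4. Put $j\in W$ in $A$ if $\psi_p(uj+v)<a$, and in $B$ otherwise.

**Theorem 3.3 (Rounding).** *For $\tau,\eta\in(0,1]$ there is $c=c(\tau,\eta)$ with the following property. Let $n\ge c$, and cut $X$ into $N\ge c\log n$ windows with lengths in $[L,2L]$. Let $F:X\to[0,1]$ be constant on each window, and put*
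$$G=1_X-F,\qquad \Delta=\sqrt N\log^{3/2}n+\log^3n.$$
*With probability at least $1/2$, Algorithm 1 returns a partition $X=A\sqcup B$ such that*

1. $\big||A|-\sum_jF(j)\big|\le c\Delta$;
2. $|r_{A,B}(k)-r_{F,G}(k)|\le c\Delta$ *for all* $|k|>\tau n$;
3. $r_{A,B}(k)\le r_{F,G}(k)+\eta n$ *for all* $|k|\le\tau n$.

**Large shifts.** These pair windows with different primes. Each pair contributes a polylogarithmic error, however long the windows are. The total error is therefore governed by $\sqrt N$ in place of $\sqrt n$.

**Small shifts.** These may pair windows with the same prime, and we only bound the excess by $\eta n$. Theorem 3.2 supplies the room to absorb it.

The proof is in Appendix C.

## 4 Results

### 4.1 The error term

**Theorem 4.1.** *There is a constant $c_0$ such that, for all $n\ge2$,*
$$C_{6.5}\,n\;\le\;M(n)\;\le\;C_{6.5}\,n+c_0\,n^{1/3}\log n.$$

*Proof.* Lemma 2.1 gives the lower bound and a minimizer $f$, which we fix. By Theorem 3.2 and the continuity of $M_f$, there is $\tau\in(0,1]$ such that
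$$M_f\le C_{6.5}-\eta\quad\text{on }[-2\tau,2\tau],\qquad \eta=0.004.$$

Let $n$ be large and put $L=\lceil n^{1/3}\log n\rceil$. Lemma 3.1 gives $F$ with $\sum F=n+O(L)$ and
$$r_{F,G}(k)\le\begin{cases}C_{6.5}n+O(L),&|k|>\tau n,\\ (C_{6.5}-\eta)n+O_\tau(L),&|k|\le\tau n.\end{cases}$$
There are $N=\lfloor2n/L\rfloor$ windows, so $\Delta=O(L)$. Theorem 3.3 now gives a partition with
$$|A|=n+O_\tau(L),\qquad r_{A,B}(k)\le C_{6.5}n+O_\tau(L)\quad\text{for all }k.$$

Move $O_\tau(L)$ elements to make $|A|=n$. By (1), every overlap changes by $O_\tau(L)$. Enlarging $c_0$ covers the remaining small $n$. ∎

The constant $c_0$ depends on $\tau$, and hence on the modulus of continuity of $M_f$ for one minimizer. The proof does not compute it.

**Table 1.** Upper bounds for $M(n)-C_{6.5}n$.

| Bound | Source |
|---|---|
| $o(n)$ | Swinnerton-Dyer, in Haugland (1996) |
| $O(\sqrt{n\log n})$ | Independent rounding (Section 3.1) |
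| $O(n^{1/3}\log n)$ | **Theorem 4.1** |

The searches mentioned in the introduction optimize over step functions. If that class contains a minimizer, the error is much smaller.

**Corollary 4.2.** *If some minimizer is a step function with finitely many steps, then $M(n)=C_{6.5}n+O(\log^3n)$.*

*Proof.* Take this $f$ to be right-continuous, and put $F(j)=f(-1+j/n)$ on $X$. Then $\sum F=n+O_f(1)$ and $r_{F,G}(k)=nM_f(k/n)+O_f(1)$.

Choose $\tau,\eta$ as above, and let $L=\lfloor n/(c\log n)\rfloor$ with $c=c(\tau,\eta)$. For large $n$, each step can be cut into windows with lengths in $[L,2L]$. Then $c\log n\le N=O(\log n)$, so $\Delta=O(\log^3n)$. Apply Theorem 3.3 and rebalance as before. ∎

### 4.2 Convergence of the convex programs

We now bound the loss in the second relaxation step. Work on $\mathbb R/4\mathbb Z$, with
$$e_k(x)=e^{\pi ikx/2},\qquad \hat f(k)=\tfrac14\int_{-2}^2f\,\overline{e_k},\qquad \iota_k=\widehat{1_I}(k).$$
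Write $T(z)=(z_{j-l})_{0\le j,l\le K}$ for the Toeplitz matrix of a sequence $z$.

Let $J$ be a Jackson kernel of degree at most $K$. It is an even nonnegative trigonometric polynomial with $\int_{-2}^2J=1$ and $\int_{-2}^2|x|J(x)\,dx=O(1/K)$. Put $\kappa_k=4\hat J(k)\in[-1,1]$.

> **Algorithm 2. Convex programs on $K$ Fourier modes.**
>
> Cover $\{z\in\mathbb C:|z|\le1/4\}$ by at most $K^2$ squares of side $1/K$. For each choice of centers $\zeta_1,\dots,\zeta_K$, minimize $\Omega$ over $z_k\in\mathbb C$ and $s_k\in\mathbb R$, where $z_0=1/4$ and $z_{-k}=\overline{z_k}$, subject to:
>
> 1. $0\preceq T(z)\preceq T(\iota)$;
> 2. $|z_k|^2\le s_k\le2\operatorname{Re}(\overline{\zeta_k}z_k)-|\zeta_k|^2+\frac1{2K^2}$ for $1\le k\le K$;
> 3. $\frac14+8\sum_{k=1}^K\kappa_k^2\operatorname{Re}\big[(\iota_k\overline{z_k}-s_k)e_k(t)\big]\le\Omega$ for all $t$.
>
> Return the smallest optimum, $\Omega_K$. Infeasible programs have value $+\infty$.

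Constraint 1 is the pair of Bochner conditions of Kim and Pilanci, with the identity matrix replaced by the smaller matrix $T(\iota)$. Constraint 3 is semidefinite representable by the Fejér–Riesz theorem.

**Proposition 4.3.** *We have $C_{6.5}-O(1/K)\le\Omega_K\le C_{6.5}$.*

The proof is in Appendix D. Together with Theorem 4.1, it bounds the total loss between the convex programs and the integer problem:
$$n\,\Omega_K\;\le\;M(n)\;\le\;n\,\Omega_K+O\big(n/K+n^{1/3}\log n\big).$$

## 5 Conclusion

The continuous minimum overlap problem determines Erdős's function up to $O(n^{1/3}\log n)$. The proof uses both a construction and a dual certificate: comparing the two forces slack in every minimizer, and the slack permits arithmetic rounding. Theorem 3.3 does not require the two parts to have equal size, so it is available for other overlap problems once slack near zero is established.

We have not shown that $M(n)-C_{6.5}n$ is unbounded, and we do not claim that the exponent $1/3$ is optimal. By Corollary 4.2, growth faster than $\log^3n$ would rule out step-function minimizers. An explicit width for the slack interval would make $c_0$ effective.

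## Appendix A. Discretization of an admissible function

We prove Lemma 3.1 by sampling after convolution with a band-limited kernel.

**Sampling.** Let $\varphi$ be the probability density proportional to $(\sin(\pi x/5)/x)^4$. It has a finite first absolute moment. Its Fourier transform, taken with characters $e^{2\pi i\xi x}$, is supported in $[-2/5,2/5]$. Define
$$a(x)=\int f\big(-1+(x-s)L/n\big)\varphi(s)\,ds,$$
and define $b$ in the same way from $g$. Then $a,b\ge0$ and $a+b=1_{[0,2n/L]}*\varphi\le1$.

The functions $a(x)$ and $a(x)b(x+m)$ are continuous, decay at least like $|x|^{-4}$, and have spectrum in $[-4/5,4/5]$. Poisson summation gives
$$L\sum_{i\in\mathbb Z}a(i)=n,\qquad L\sum_{i\in\mathbb Z}a(i)b(i+m)=n\widetilde M(m),$$
where
$$\widetilde M(m)=\iint M_f\big((m+s-s')L/n\big)\varphi(s)\varphi(s')\,ds\,ds'\le\Omega(f).$$

Put $\widetilde F(j)=a(\lfloor j/L\rfloor)$ and $\widetilde G(j)=b(\lfloor j/L\rfloor)$ for $j\in\mathbb Z$. Then $\sum\widetilde F=n$. For $k=mL+\ell$ with $0\le\ell<L$,
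$$r_{\widetilde F,\widetilde G}(k)=n\Big[\big(1-\tfrac\ell L\big)\widetilde M(m)+\tfrac\ell L\,\widetilde M(m+1)\Big]\le n\,\Omega(f). \tag{4}$$

**Small shifts.** Suppose that $M_f\le\beta$ on $[-2\tau,2\tau]$ and $|k|\le\tau n$. We may assume $L\le\tau n/2$, since otherwise the claimed bound is trivial.

In both terms of (4), the argument of $M_f$ lies in $[-2\tau,2\tau]$ unless $|s-s'|>\tau n/(2L)$. By Markov's inequality, this exceptional set has mass $O_\tau(L/n)$. Since $M_f\le1$, we get $r_{\widetilde F,\widetilde G}(k)\le\beta n+O_\tau(L)$.

**Restriction to $X$.** Put $F=\widetilde F1_X$ and $G=1_X-F$. Then
$$\|F-\widetilde F\|_1+\|G-\widetilde G\|_1=\sum_j\big|1_X(j)-\widetilde F(j)-\widetilde G(j)\big|.$$
The right side is at most
$$\int\varphi(s)\,\#\big\{j:\ 1_X(j)\ne1_{[0,2n]}(L\lfloor j/L\rfloor-sL)\big\}\,ds.$$
Every $j$ counted here lies within $(|s|+1)L$ of $0$ or $2n$, so the integral is $O(L)$.

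Finally, merge any incomplete last block into the preceding one and give it that block's value. This changes fewer than $L$ entries. The lemma follows from (1). ∎

## Appendix B. Derivation of the dual certificate

Norms and inner products in this appendix are those of real $L^2(I)$, and functions are extended by zero outside $I$. Define
$$(Hu)(x)=\int_{x-2/3}^{x+2/3}u(y)\,dy,\qquad w(x)=\operatorname{sgn}(x)\big(|x|-\tfrac13\big)_+\qquad(x\in I).$$
The operator $H$ is compact and self-adjoint, and it commutes with reflection. The function $w$ is odd, with $\|w\|=4/9$.

**Lemma B.1.** *If $\int h=0$ and $\|h\|^2\le2$, then*
$$\langle Hh,h\rangle\le\tfrac38\|h\|^2+2|\langle h,w\rangle|.$$

*Proof.* Both quadratic forms split over the even and odd parts of $h$, and $\langle h,w\rangle$ depends only on the odd part. We may therefore treat the two parts separately.

*The eigenvalue equation.* Suppose $\lambda>0$ and $Hu-\lambda u$ is constant on $I$. Then $u$ is continuous on $I$. For $|s|\le1/3$, put
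$$u_1(s)=u(s-\tfrac23),\qquad u_2(s)=u(s),\qquad u_3(s)=u(s+\tfrac23).$$
Differentiation gives
$$\lambda u_1'=u_2,\qquad \lambda u_2'=u_3-u_1,\qquad \lambda u_3'=-u_2.$$
Thus $u_1+u_3$ is a constant $2b$, and $u_2''=-\omega^2u_2$ with $\omega=\sqrt2/\lambda$. Put $\theta=\omega/3$, so that $\lambda=\sqrt2/(3\theta)$. Continuity of $u$ requires $u_2(1/3)=u_3(-1/3)$.

*Even functions.* Let $u\neq0$ be an eigenfunction, with eigenvalue $\lambda>0$, of the compression of $H$ to even functions of mean zero. Then $Hu-\lambda u$ is constant, so
$$u_2=\alpha\cos\omega s,\qquad u_3=b-\frac\alpha{\sqrt2}\sin\omega s.$$
Continuity and the mean condition give
$$b=\alpha\Big(\cos\theta-\frac{\sin\theta}{\sqrt2}\Big),\qquad 2b+\alpha\,\frac{\sin\theta}\theta=0.$$
Since $u\ne0$, we have $\alpha\ne0$, and hence
$$2\cos\theta+\frac{\sin\theta}{\theta}=\sqrt2\sin\theta.$$

This is impossible for $0<\theta\le1.26$. Indeed, on that range $\cot\theta\ge\pi/2-\theta$, so
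$$2\cot\theta+\frac1\theta\ge\pi-2.52+\frac1{1.26}>1.415>\sqrt2.$$
Therefore $\lambda<\sqrt2/3.78<3/8$. The spectral theorem proves the lemma for the even part.

*Odd functions.* If $u$ is odd and $Hu=\lambda u$ with $\lambda>0$, then $b=0$. Up to a scalar,
$$u_2=\sin\omega s,\qquad u_3=-u_1=\frac{\cos\omega s}{\sqrt2}. \tag{5}$$
Continuity gives $\tan\theta=1/\sqrt2$. Hence $\theta=\theta_0+j\pi$ for an integer $j\ge0$, where
$$0.615<\theta_0=\arctan(1/\sqrt2)<0.616.$$
For $j=0$ we have $\lambda<0.77$, and for $j\ge1$ we have $\lambda<0.15$. Let $e$ be the function (5) with $\theta=\theta_0$, normalized in $L^2$. Then every odd $h$ satisfies
$$\langle Hh,h\rangle\le0.15\|h\|^2+0.62\langle h,e\rangle^2. \tag{6}$$

The function (5) has squared norm $2/3$. At $\theta=\theta_0$, its inner product with $w$ is
$$\sqrt2\int_{-1/3}^{1/3}\big(s+\tfrac13\big)\cos\omega s\,ds=\frac{2\sqrt2}9\cdot\frac{\sin\theta_0}{\theta_0}.$$
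Since $\sin^2\theta_0=1/3$, the acute angle $\gamma$ between $e$ and $w$ satisfies
$$\cos^2\gamma=\frac1{4\theta_0^2}>0.64.$$

Put $\rho=\|h\|\le\sqrt2$, $y=|\langle h,w\rangle|/\|w\|$, and $z=\sqrt{\rho^2-y^2}$. By Cauchy–Schwarz,
$$\langle h,e\rangle^2\le(y\cos\gamma+z\sin\gamma)^2=\rho^2\sin^2\gamma+y(y\cos2\gamma+z\sin2\gamma)\le0.36\rho^2+\rho y.$$
Substituting in (6),
$$\langle Hh,h\rangle\le0.3732\rho^2+0.62\sqrt2\,y\le\tfrac38\rho^2+\tfrac89y.$$
Since $\tfrac89y=2|\langle h,w\rangle|$, the lemma holds for the odd part. ∎

**Proof of inequality (3).** Put $h=f-g$, so that $|h|\le1$ and $\int h=0$. For $0\le t\le2$, define
$$R(t)=\int h(x)h(x+t)\,dx,\qquad V(t)=\int_{1-t}^1h-\int_{-1}^{-1+t}h.$$
Expanding $f=(1_I+h)/2$ and $g=(1_I-h)/2$ gives
$$4M_f(\pm t)=2-t-R(t)\mp V(t).$$
In particular,
$$\|h\|^2=2-4M_f(0),\qquad 4\Omega(f)\ge2-t-R(t)+|V(t)|.$$

Integrate the inequality over $[0,2/3]$ and multiply by two. By Fubini's theorem, $2\int_0^{2/3}R=\langle Hh,h\rangle$ and $\int_0^{2/3}V=\langle h,w\rangle$. Lemma B.1 then gives
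$$\frac{16}3\Omega(f)\ge\frac{20}9-\langle Hh,h\rangle+2|\langle h,w\rangle|\ge\frac{20}9-\frac38\big(2-4M_f(0)\big)=\frac{53}{36}+\frac32M_f(0).$$
This is (3). ∎

## Appendix C. Analysis of the rounding

We prove Theorem 3.3. Implied constants may depend on $\tau$ and $\eta$, and hence on the primes in Algorithm 1.

Step 2 of the algorithm changes $F$ by at most $2$ in $\ell^1$, and each $r_{F,G}(k)$ by at most $4$. From now on, $F$ and $G$ denote the modified functions.

Each window has length at most $2L\le4n/N$. For $c$ large, this is at most $\tau n/2$. Two points in windows with the same prime then differ by less than $\tau n$.

### C.1 Decomposition by digits

Fix a window with prime $p$ and value $a$. The set
$$S=\{z\in\mathbb Z/p^d\mathbb Z:\psi_p(z)<a\}$$
has density $a$, so $\mathbb P(j\in A)=F(j)$. Call a residue class *split* if it meets both $S$ and its complement.

The map $\psi_p$ sends the classes modulo $p^m$ into disjoint intervals. Hence, for each $0\le m\le d$, at most one class modulo $p^m$ is split.

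Let $E_m(z)$ be the density of $S$ in the class of $z$ modulo $p^m$. Put $D_0=a$ and $D_m=E_m-E_{m-1}$ for $m\ge1$. Then $1_S=\sum_{m=0}^dD_m$, and:

- **(P1)** $|D_m|\le1$, the function $D_m$ has period $p^m$, and it is nonzero on at most $p$ residues modulo $p^m$.
- **(P2)** For $m\ge1$, $D_m$ has mean zero on every class modulo $p^{m-1}$.

The support claim holds because, for $m\ge1$, $D_m$ vanishes on every class modulo $p^{m-1}$ that is not split. The function $1-1_S$ has a decomposition with the same properties, namely $1-a,\,-D_1,\dots,-D_d$.

**Lemma C.1.** *Let $W,W'$ be windows with different primes $p,q$. Fix $k$, let $Y=W\cap(W'-k)$, and put*
$$Z=\sum_{j\in Y}\big(1_A(j)1_B(j+k)-F(j)G(j+k)\big).$$
*Then $\mathbb EZ=0$, $|Z|\le pq(d+1)^2$, and $\mathbb EZ^2\le(pq)^2(d+1)^2$.*

*Proof.* The two windows are independent, so $\mathbb EZ=0$. Let $D_m$ decompose $1_S$ for $W$, and let $D'_l$ decompose $1-1_{S'}$ for $W'$. Then
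$$Z=\sum_{(m,l)\ne(0,0)}Z_{m,l},\qquad Z_{m,l}=\sum_{j\in Y}D_m(uj+v)\,D'_l\big(u'(j+k)+v'\big).$$

Let $j$ run through $p^mq^l$ consecutive integers. By the Chinese remainder theorem, the pair
$$\big(uj+v\bmod p^m,\ \ u'(j+k)+v'\bmod q^l\big)$$
takes every value exactly once. By (P1) and (P2), such a period contributes zero to $Z_{m,l}$ and contains at most $pq$ nonzero terms. Since $Y$ is an interval, $|Z_{m,l}|\le pq$. This gives the bound on $|Z|$.

Now condition on $u,u'$. If $m>m'$, then $D_{m'}(y+v)$ is determined by $v$ modulo $p^{m-1}$, while $D_m(x+v)$ has conditional mean zero given that residue. Thus
$$\mathbb E_v\,D_m(x+v)D_{m'}(y+v)=0\qquad\text{for all }x,y.$$
The same holds for the $D'_l$ and $v'$. Since $v,v'$ are independent, the variables $Z_{m,l}$ are pairwise orthogonal. This gives the bound on $\mathbb EZ^2$. ∎

### C.2 Large shifts and cardinality

Fix $k$ with $\tau n<|k|<2n$. The error $r_{A,B}(k)-r_{F,G}(k)$ is a sum of variables $Z$ over the ordered pairs $(W,W')$ with $W\cap(W'-k)\neq\emptyset$. Each such pair has different primes.

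A translate of a window meets at most three windows, so each window belongs to at most six pairs. Greedy coloring splits the pairs into at most eleven classes, with no window repeated within a class. The variables in one class are therefore independent.

By Lemma C.1, these variables are bounded by $O(\log^2n)$, and their total variance is $O(N\log^2n)$. Bernstein's inequality bounds their sum by $O(\Delta)$, except with probability at most $n^{-2}$. A union bound over classes and shifts proves assertion 2 with probability $1-O(1/n)$. For $|k|\ge2n$, both overlaps vanish.

Similarly,
$$|A\cap W|-a|W|=\sum_{m=1}^d\sum_{j\in W}D_m(uj+v)$$
is centered and bounded in absolute value by $pd$. These variables are independent across windows. Bernstein's inequality proves assertion 1 with probability at least $1-n^{-2}$.

### C.3 Small shifts

If $j$ and $j+k$ lie in different windows, independence gives
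$$\mathbb P(j\in A,\ j+k\in B)=F(j)G(j+k).$$
Suppose they lie in the same window, with prime $p$ and value $a$.

If $p\mid k$, then $uj+v$ and $u(j+k)+v$ lie in the same class modulo $p$. The event requires that class to be split, so its probability is at most $1/p$.

If $p\nmid k$, their classes modulo $p$ form a uniformly random ordered pair of distinct classes. The set $S$ meets at most $ap+1$ classes, and its complement meets at most $(1-a)p+1$. The probability is therefore at most
$$\frac{(ap+1)((1-a)p+1)}{p(p-1)}\le a(1-a)+\frac2{p-1}.$$

Summing over $j$ and using $p-1\ge16/\eta$, we obtain
$$\mathbb E\,r_{A,B}(k)\le r_{F,G}(k)+\eta n/4.$$
Resampling one window changes $r_{A,B}(k)$ by at most $4L\le8n/N$. McDiarmid's inequality gives
$$\mathbb P\big(r_{A,B}(k)>r_{F,G}(k)+\eta n/2\big)\le\exp(-\eta^2N/512)\le n^{-2}$$
when $c$ is large. Take a union bound over $k$, and restore the error of at most $4$ from Step 2. This proves assertion 3 with probability $1-O(1/n)$.

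For $n\ge c$ and $c$ large, all three assertions hold together with probability at least $1/2$. ∎

## Appendix D. Convergence of Algorithm 2

We prove Proposition 4.3.

**Validity.** Let $f$ be admissible. Set $z_k=\hat f(k)$ and $s_k=|z_k|^2$. Constraint 1 holds because $f,g\ge0$. Since $|z_k|\le1/4$, we can choose centers with $|z_k-\zeta_k|^2\le1/(2K^2)$, which gives constraint 2.

On $[-2,2]$, the function $M_f$ equals the periodic correlation of $f$ and $g$. Hence
$$\widehat{M_f}(k)=4\,\overline{z_k}(\iota_k-z_k).$$
The left side of constraint 3 is therefore $M_f*J*J$, which is at most $\Omega(f)$. This proves $\Omega_K\le C_{6.5}$.

**Recovering an admissible function.** Given a feasible point with value $\Omega$, put
$$\tilde f=\sum_{|k|\le K}\kappa_kz_ke_k,\qquad \tilde g=\sum_{|k|\le K}\kappa_k(\iota_k-z_k)e_k.$$
By the Fejér–Riesz theorem, $J=\big|\sum_{j=0}^Kc_je_j\big|^2$. Constraint 1 then gives
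$$\tilde f(x)=4\sum_{j,l}c_je_j(x)\,z_{j-l}\,\overline{c_le_l(x)}\ge0,$$
and likewise $\tilde g\ge0$. Also $\int_{-2}^2\tilde f=1$ and $\tilde f+\tilde g=J*1_I\le1$.

The periodic correlation of $\tilde f$ and $\tilde g$ is the left side of constraint 3, with $|z_k|^2$ in place of $s_k$. Constraint 2 gives $0\le s_k-|z_k|^2\le1/(2K^2)$. The correlation is therefore at most $\Omega+4/K$.

Put $f_1=\tilde f1_I$. With norms taken over one period,
$$\|f_1-\tilde f\|_1+\|(1_I-f_1)-\tilde g\|_1=\|J*1_I-1_I\|_1\le2\int_{-2}^2|x|J(x)\,dx=O(1/K).$$
Increase $f_1$ on $I$, keeping it at most $1$, until its integral is $1$. This costs a further $O(1/K)$ in $L^1$ and gives an admissible $f$. The integral form of (1) yields
$$C_{6.5}\le\Omega(f)\le\Omega+O(1/K).\qquad∎$$
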